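# The LP Gap of Monotone Last-Switch-Dependent Bandits Is $k^{-4/5}$ up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a last-switch-dependent (LSD) bandit, a player plays at most $k$ arms per round, and an arm's payoff depends on how long it has been resting or in continuous use. For monotone payoffs, the best published planner loses a fraction of order $1/\sqrt{k}$ of the value of the linear programming (LP) relaxation. In this paper, we determine the worst-case loss up to logarithmic factors. We give a polynomial-time planner that loses a fraction $O(k^{-4/5}\log k)$, and instances on which every schedule loses $\Omega(k^{-4/5}/\log^2k)$. Without monotonicity, we obtain a loss of $O(k^{-2/3}\log(kH))$, where $H$ is the time after which payoffs saturate. The planner moves the phases of the arms so that their demands balance, and it never has to drop a play.

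## I. Introduction

### A. Motivation

The value of a recommendation often depends on its recent history: repetition causes satiation, and a break restores interest. LSD bandits, introduced by Laforgue et al. [1], model both effects. They contain recharging bandits [2] and blocking bandits [3], in which only the time since the last play matters. Planning is computationally hard even when the payoffs are known. Learning guarantees are therefore stated relative to an approximate planner, whose loss is paid in every round.

With $k$ plays per round, the published guarantees have a common order. For recharging bandits, Simchi-Levi, Zheng, and Zhu [4] obtain the ratio $1-O(1/\sqrt k)$, and show that purely periodic policies cannot improve it by more than a logarithmic factor. Papadigenopoulos, Caramanis, and Shakkottai [5] obtain $1-k^k/(e^kk!)\approx1-1/\sqrt{2\pi k}$.

Foussoul et al. [6] extend the latter ratio, up to an arbitrarily small error, to monotone LSD bandits. They show that it is tight for their algorithm. They also conjecture that no constant ratio is efficiently achievable without monotonicity. Their algorithm rounds an LP that enforces the budget only on average. This leaves open how much of the LP value a feasible LSD schedule can attain.

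We answer this question for monotone LSD bandits: the worst-case relative gap is $k^{-4/5}$ up to logarithmic factors (Theorems 1 and 2). The upper bound is constructive and does not depend on the number of arms or on the saturation time. We also give a planner for arbitrary payoffs (Theorem 3) and a learning algorithm (Corollary 1).

### B. Technical insight

The LP asks each arm to repeat a cycle that consists of a rest and a run of plays. With independent phases, the number of requested plays fluctuates by about $\sqrt k$, which explains the earlier ratio.

Suppose instead that each arm may give up a fraction $1/B$ of its payoff in order to move its phase. We show that the demands of arms with periods above roughly $\sqrt B$ can then be balanced against each other. Only about $\sqrt B$ shorter periods exist, and each contributes bounded variance. The fluctuation falls to about $B^{1/4}$. The total loss $1/B+B^{1/4}/k$ is smallest at $B=k^{4/5}$.

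Long runs are the difficulty in the upper bound, because moving a run by inserting idle rounds is too expensive. We move it by shortening earlier runs, and we recover the removed plays with cycles of a second type.

Long runs also make a matching lower bound possible. A single arm can generate a square wave, which is described by one phase. A theorem on bounded orthonormal systems then supplies a set of periods for which no choice of slowly moving phases makes the waves cancel.

### C. Additional related work

The LP is Whittle's relaxation [7] of a restless bandit. For many identical stochastic arms, gaps below the square-root scale are known under non-degeneracy and stability conditions [8]. Those bounds have instance-dependent constants and do not cover heterogeneous periodic arms.

Our rounding uses the Gram–Schmidt walk [9]. Rounding one binary digit at a time goes back to Lovász, Spencer, and Vesztergombi [10], and balancing in an auxiliary Hilbert norm is the factorization method in discrepancy theory [11]. Discrepancy has also been applied to broadcast scheduling [12]. We use McNaughton's wrap-around rule [13] and the power-of-two packing of periods found in [4], [14]. The lower bound rests on a theorem of Guédon et al. [15], which extends work of Bourgain and of Talagrand [16].

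## II. Problem formulation

There are $n$ arms, and at most $k$ of them may be played in each round, where $2\le k<n$. Each arm has a state $s\in\mathbb Z\setminus\{0\}$, initially $+1$. State $s>0$ means that the arm has rested for exactly the last $s$ rounds. State $-s$ means that it has been played in exactly the last $s$ rounds.

Playing arm $i$ in state $s$ has mean payoff $p_i(s)\in[0,1]$. The function $p_i$ is constant on $s\ge H$ and on $s\le-H$, and is given as a table. The instance is *monotone* if every $p_i$ is nondecreasing on $\mathbb Z\setminus\{0\}$. This is the model of [6]. We write $R^*$ for the supremum, over feasible schedules, of the limsup average payoff per round.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We omit the arm index when it is clear.

### A. LP relaxation

A *cycle* $(u,\ell)$, with $u,\ell\ge1$, consists of $u$ idle rounds followed by $\ell$ plays. Its period is $\tau=u+\ell$, and its payoff is
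$$q=q(u,\ell)=p(u)+\sum_{j=1}^{\ell-1}p(-j).$$

A *mode* has a density $d$ and a value $v$, which are its plays and its payoff per round. The modes of an arm are:

- never playing, with $(d,v)=(0,0)$;
- always playing, with $(d,v)=(1,p(-H))$;
- repeating a cycle with $u,\ell\le H$, with $(d,v)=(\ell/\tau,\,q/\tau)$.

With $y_{i,o}$ denoting the fraction of time that arm $i$ spends in mode $o$, the relaxation is
$$R^{\rm rel}=\max\Big\{\sum_{i,o}v_{i,o}y_{i,o}\ :\ \sum_{i,o}d_oy_{i,o}\le k,\quad \sum_oy_{i,o}=1\ \ \forall i,\quad y\ge0\Big\}.\tag{LP}$$
This is the LP of [6] without truncation of the run length.

A longer cycle is a convex combination of modes. If we add an idle round $0$, the actions of an arm in rounds $0,\dots,T$ split into cycles and a final rest. Hence no schedule earns more than $(T+1)R^{\rm rel}$ in $T$ rounds, and $R^*\le R^{\rm rel}$. The *LP gap* is $1-R^*/R^{\rm rel}$.

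## III. Balanced-train policy

The policy computes a *frame* of rounds $0,\dots,M-1$ and repeats it. Its parameters are as follows, where $C_0$ is a sufficiently large absolute constant.

| | Monotone payoffs | Arbitrary payoffs |
|---|---|---|
| $\Lambda$ | $\log k$ | $\log(kH)$ |
| $B$ | $\lceil k^{4/5}/\Lambda\rceil$ | $\lceil k^{2/3}/\Lambda\rceil$ |
| $P$ | $\lceil(B\Lambda^3)^{1/2}\rceil$ | not used |
| $\Gamma$ | $3B$ | $2H$ |
| $M$ | $B^3$ | $2HB$ |
| $\Delta$ | $C_0(P\Lambda)^{1/2}$ | $C_0(B\Lambda^3)^{1/2}$ |

We set $m_*=\lceil\log_2(8k\Gamma)\rceil=O(\Lambda)$. We assume that $B$ exceeds a large constant, that $\Delta+2\le k$, and that $P\le B$. Otherwise the upper bounds in Section IV are vacuous once their constant is large enough.

### A. Pools and trains

A *pool* serves arms whose cycles have the same period $\tau$. We lay their runs end to end around $\mathbb Z/\tau\mathbb Z$ and apply a uniformly random rotation. In each round, the number of plays in the pool is the floor or the ceiling of its total density, and its mean equals that density.

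A *train* is a sequence of runs that follows a cycle $(u,\ell)$ with an adjustable phase. It has a real spacing $\sigma$, block lengths $N_1,\dots,N_{m_*}$, and its own bits $\xi_{m,b}\in\{0,1\}$. Run $j\in\mathbb Z$ starts at the real time
$$X_j=\sigma\big(j+2\operatorname{dist}(\phi_j,\mathbb Z)\big),\qquad \phi_j=\sum_{m=1}^{m_*}2^{-m}\sum_{b\in\mathbb Z}w_{m,b}(j)\,\xi_{m,b}.\tag{1}$$
Thus $X_j\in[\sigma j,\sigma(j+1)]$. The run consists of the integers in an interval $I_j$.

Let $\epsilon=\ell\tau/(8B)$. There are three kinds of train.

| Kind | Used for | $\sigma$ | $I_j$ | Density |
|---|---|---|---|---|
| slow | $\ell=1$, $P<\tau\le2B$ | $\tau+\epsilon$ | $[X_j,X_j+1)$ | $1/\sigma$ |
| fast | $\ell\ge2$, $P<\tau\le B+1$ | $\tau-\epsilon$ | $[X_j,X_{j+1}-u)$ | $(\ell-\epsilon)/\sigma$ |
| rigid | arbitrary payoffs | $\tau$ | $[X_j,X_j+\ell)$ | $\ell/\sigma$ |

Block $b$ at level $m$ is $K_{m,b}=\{bN_m,\dots,(b+1)N_m-1\}$. For a rigid train, $N_m=B$ and $w_{m,b}$ is the indicator of $K_{m,b}$. For slow and fast trains,
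$$N_m=\Big\lceil\frac{4\sigma m_*2^{-m}}{\epsilon}\Big\rceil,\qquad w_{m,b}(j)=\Big(1-\frac{\operatorname{dist}(j,K_{m,b})}{N_m}\Big)^+.$$

**Lemma 1 (Bounded drift).** *In a slow or fast train, $|X_{j+1}-X_j-\sigma|\le\epsilon\le\ell/4$ for every choice of bits.*

*Proof.* We have $\sum_b|w_{m,b}(j+1)-w_{m,b}(j)|\le2/N_m$. Hence
$$|\phi_{j+1}-\phi_j|\le\sum_m2^{1-m}/N_m\le\epsilon/(2\sigma),$$
and (1) gives the first inequality. The second follows from $\tau\le2B$. ∎

The plays of a slow train are therefore at least $\tau$ rounds apart. The intervals of a fast train have lengths in $[1,\ell]$ and are separated by exactly $u$ idle rounds. Every train has $1\le\sigma\le\Gamma$, $\ell\le2\sigma$, and density at least $1/\Gamma$.

### B. Balancing subroutine

We keep the runs with $-3\le j\le M$, which include all runs that can meet the frame. The *load* $L(t)$ is the number of these runs, over all trains, that contain $t$.

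For a partial assignment of the bits, let $F:\mathbb Z\to\mathbb R$ be the expected load when the unset bits are independent and fair. For an unset bit $\beta$, let
$$\psi_\beta=F|_{\xi_\beta=1}-F|_{\xi_\beta=0}.$$
With $\nabla\psi(t)=\psi(t)-\psi(t-1)$, define the Hilbert norm
$$\|\psi\|_{(r)}^2=r^{-1}\|\psi\|_2^2+r\|\nabla\psi\|_2^2.$$

**Fact 1 (Gram–Schmidt walk [9]).** *Given vectors $z_\beta$ of norm at most $1$ in a Euclidean space, a randomized polynomial-time algorithm returns signs $x_\beta\in\{\pm1\}$ such that $\mathbb E\exp\langle y,\sum_\beta x_\beta z_\beta\rangle\le\exp(C\|y\|^2)$ for every $y$.*

**Algorithm 1 (Balance).**

1. Label the bit $\xi_{m,b}$ of a train by $(a,\bar\ell,b\bmod3)$, where $a=\lceil\log_2\sigma\rceil-m$ and $\bar\ell=2^{\lceil\log_2\ell\rceil}$. Bits with the same label form a *stage*.
2. Process the stages in nonincreasing order of $a$. In each stage:
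   - Set $h=\max\{1,2^a\}$ and $r=\min\{h,\bar\ell\}$.
   - Apply Fact 1 in the norm $\|\cdot\|_{(r)}$ to the vectors $\psi_\beta$ of the stage, rescaled by their largest norm.
   - Set $\xi_\beta=(1+x_\beta)/2$.

### C. The policy

The policy assigns one *option* to each arm. For arbitrary payoffs, the options are the modes of (LP). For monotone payoffs, they are never playing and the following.

- *Short:* a cycle with $\tau\le P$. Its density is $\ell/\tau$ and its value is $q/\tau$.
- *Slow:* a cycle $(u,1)$ with $\tau>P$ and $u\le H$. Its density is $1/\tau$ and its value is $q/\tau$.
- *Fast:* a cycle with $\ell\ge2$ and $P<\tau\le B+1$. Its density is $(\ell-\epsilon)/\sigma$ and its value is $(q-\epsilon\bar p)/\sigma$, where $\bar p=\frac1{\ell-1}\sum_{j=1}^{\ell-1}p(-j)$.

Arms with slow options may share a train. For each such arm, let $g\ge0$ be the least integer with $\tau\le2^{g+1}B$, and put $\tau'=\lceil\tau/2^g\rceil$. Then
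$$P<\tau'\le2B,\qquad \tau\le2^g\tau'\le(1+1/B)\tau.\tag{2}$$

For each value of $\tau'$, we take the arms in nondecreasing order of $g$ and fill groups up to $\sum2^{-g}=1$. Every group except possibly the last is filled exactly. A group receives one slow train of period $\tau'$. We number the plays of this train consecutively across frames and give each member one residue class modulo its $2^g$. Disjoint classes can be chosen greedily in the same order.

**Algorithm 2 (Balanced-train policy).**

1. Find a basic optimal solution of (LP) with options in place of modes and with budget $k-\Delta-2$. It has at most $n+1$ positive variables, so at most one arm is split. Give that arm its more valuable option.
2. For monotone payoffs, form one pool for each short period, one slow train for each group, and one fast train for each arm with a fast option. For arbitrary payoffs, form one rigid train for each arm assigned a cycle.
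3. Draw independent rotations for the pools and run Algorithm 1. Repeat this step until no round of the frame has more than $k$ plays.
4. Repeat the frame forever. For monotone payoffs, precede each frame by $2B$ idle rounds.

An arm whose rigid runs overlap is played on their union. Step 3 guarantees that the schedule is feasible.

## IV. Optimality gap

**Theorem 1 (Upper bound).** *On a monotone instance, Algorithm 2 builds its schedule in expected time polynomial in $n$ and $H$. For every $T$ and all initial states, its payoff in $T$ rounds is at least*
$$\big(1-Ck^{-4/5}\log k\big)\,T\,R^{\rm rel}-Ck(H+k^3).$$

**Theorem 2 (Lower bound).** *For every sufficiently large $k$, there is a monotone instance with $n\le2k$ and $H\le k^{2/5}$ such that*
$$R^*\le\Big(1-\frac{c\,k^{-4/5}}{\log^2k}\Big)R^{\rm rel}.$$

**Theorem 3 (Arbitrary payoffs).** *On any instance, Algorithm 2 builds its schedule in expected time polynomial in $n$ and $H$. Its long-run average payoff is at least*
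$$\big(1-Ck^{-2/3}\log(kH)\big)R^{\rm rel}.$$

In particular, a constant ratio is efficiently achievable without monotonicity once $k\ge C\log^{3/2}(2H)$.

**Corollary 1 (Learning).** *Suppose that the payoffs are monotone but unknown, and that each play reveals an independent reward in $[0,1]$ with mean $p_i(s)$. Given $H$ and $T$, a learner running in expected polynomial time has expected payoff at least*
$$\big(1-Ck^{-4/5}\log k\big)\,T\,R^{\rm rel}-C\sqrt{nHk\,\big(H+k^3+\log(nHT)\big)\,T}.$$

*Remark (Scope).* We have not optimized constants, so the improvement over [6] is for large $k$. Theorem 2 concerns the LP benchmark and is not a computational hardness result. Its instances use long runs, so it does not determine the gap within the subclass of recharging bandits. For arbitrary payoffs with $H$ polynomial in $k$, our results leave the exponent between $2/3$ and $4/5$.

## V. Analysis

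This section derives the theorems from six lemmas. The lemmas and Corollary 1 are proved in the appendices.

### A. Upper bounds

The first two lemmas control the number of plays.

**Lemma 2 (Balanced load).** *Consider trains of total density $D\le k$. Let $V$ be the maximum of $N_m\min\{1,\ell2^m/\sigma\}$ over all trains and levels. For each round $t$ of the frame, there is a number $\mu(t)$ with $|\mu(t)-D|\le1$ such that the output of Algorithm 1 satisfies*
$$\mathbb E\,e^{\lambda(L(t)-\mu(t))}\le e^{C\lambda^2m_*^2V}\qquad\text{for all }\lambda\in\mathbb R.$$

**Lemma 3 (Feasibility).** *Each attempt in Step 3 of Algorithm 2 succeeds with probability at least $1/2$.*

The next two control the payoff.

**Lemma 4 (Value of the options).** *For monotone payoffs, (LP) with options in place of modes and with budget $k$ has value at least $(1-3/B)R^{\rm rel}$.*

**Lemma 5 (Realized payoff).** *Suppose that an arm receives an option of value $v$, and fix any bits and rotations. For monotone payoffs, the arm earns at least $(1-C/B)Tv-C(H+B^3)v$ in $T$ rounds from any initial state. For arbitrary payoffs, its long-run average payoff is at least $(1-C/B)v$.*

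*Proof of Theorems 1 and 3.* Mixing with the never-play option shows that the reduced budget costs at most a fraction $(\Delta+2)/k$ of the LP value. Rounding the split arm does not decrease the value. By Lemma 4 in the monotone case, and directly in the other, the selected options have total value at least
$$\Big(1-\frac3B-\frac{\Delta+2}k\Big)R^{\rm rel}.$$
Their total value is at most their total density, which is at most $k$.

We now sum Lemma 5 over the arms. The relative loss is $O(1/B+\Delta/k)$. This is $O(\Lambda k^{-4/5})$ for monotone payoffs and $O(\Lambda k^{-2/3})$ for arbitrary payoffs. The numbers of options, bits, and coordinates are polynomial in $n$ and $H$, so Lemma 3 gives the running time. ∎

### B. Lower bound

#### 1) The instance

In this subsection and Appendix C, we redefine $P=\lfloor k^{2/5}/\log k\rfloor$. We use the following consequence of the main theorem of [15], whose factor for a proportional subfamily is $O(\sqrt{\log N}(\log\log N)^{5/2})$.

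**Fact 2 ([15]).** *Let $N\ge8$ real functions on a probability space be orthonormal and bounded by $\sqrt2$. There is a subfamily of at least $3N/4$ of them on whose span $\|f\|_{L^2}\le C(\log N)\|f\|_{L^1}$.*

The frequencies $1/\tau$, for even $\tau\in[P,2P]$, are separated by at least $\gamma=1/(2P^2)$. Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $\big(\sin(\pi s/(4P^2))/s\big)^4$. Its Fourier transform vanishes outside $(-\gamma,\gamma)$, and $\int|s|\,d\nu\le CP^2$. The functions $\sqrt2\cos(2\pi s/\tau)$ and $\sqrt2\sin(2\pi s/\tau)$ are therefore orthonormal in $L^2(\nu)$.

When we apply Fact 2, at least half of the periods retain both of their functions. We obtain periods $\tau_1,\dots,\tau_Q$, with $Q$ even and $P/5\le Q\le P$, such that
$$\int\Big|\operatorname{Im}\sum_{i=1}^Qz_ie(s/\tau_i)\Big|\,d\nu(s)\ge\frac{c}{\log P}\Big(\sum_{i=1}^Q|z_i|^2\Big)^{1/2}\qquad\forall z\in\mathbb C^Q,\tag{3}$$
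where $e(x)=\exp(2\pi\sqrt{-1}\,x)$.

For each $i\le Q$, put $u_i=\tau_i/2$ and create a *heavy* arm with
$$p_i(s)=\begin{cases}0,&s\le-u_i,\\1,&-u_i<s<u_i,\\u_i,&s\ge u_i.\end{cases}$$
Add $k-Q/2$ *light* arms with constant payoff $Q/k$. The instance is monotone with $H=P$. Dividing all payoffs by $P$ places them in $[0,1]$ and does not change the gap, so we work with the unscaled values.

The cycle $(u_i,u_i)$ has density $1/2$ and value $\rho_i=1-1/\tau_i$. Using these cycles and always playing the light arms is feasible in (LP). Thus
$$R^{\rm rel}\ge R_0:=\sum_i\rho_i+\frac Qk\Big(k-\frac Q2\Big),\qquad R_0\le2Q.$$

#### 2) Clocks

It suffices to bound periodic schedules in which every heavy arm is sometimes played and sometimes rested. To see this, take a long prefix of any schedule. Append one round that plays exactly the heavy arms, and then one idle round. All heavy arms return to state $+1$, so the resulting word can be repeated with at least the payoff of the prefix in each repetition.

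Fix such a schedule, and choose its period $T$ to be a multiple of every $\tau_i$. We regard round $t$ as the real interval $[t,t+1)$. Averages and norms over time refer to the uniform probability measure on $\mathbb R/T\mathbb Z$. Let $x_i(t)$ indicate that heavy arm $i$ is played, and put $S=\sum_ix_i$.

Define a continuous clock $\theta_i$ that advances linearly by $1/2$ during each run and each rest of arm $i$, and is an integer at the start of each run. Then $x_i(t)=\operatorname{sq}(\theta_i(t))$, where $\operatorname{sq}$ is the indicator of $[0,1/2)+\mathbb Z$. Put
$$\eta_i=\|\theta_i'-1/\tau_i\|_1,\qquad\eta=\sum_i\eta_i.$$

**Lemma 6 (Cost of drift).** *Heavy arm $i$ earns at most $\rho_i-\eta_i/4$ per round, and $|\operatorname{avg}x_i-1/2|\le P\eta_i$.*

**Lemma 7 (Unavoidable fluctuation).** *There is an absolute constant $c_1>0$ such that, for large $P$, the bound $\eta\le c_1/(P\log^4P)$ implies $\|S-Q/2\|_1\ge c\sqrt P/\log P$.*

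#### 3) Proof of Theorem 2

At most $k-Q/2-(S(t)-Q/2)^+$ light arms can be played at time $t$. By Lemma 6, the average payoff falls short of $R_0$ by at least
$$\frac\eta4+\frac Qk\operatorname{avg}(S-Q/2)^+.\tag{4}$$

If $\eta>c_1/(P\log^4P)$, the first term of (4) is at least a fraction
$$\frac{c}{P^2\log^4P}\ge\frac{c\,k^{-4/5}}{\log^2k}$$
of $R_0$.

Otherwise, Lemmas 6 and 7 give
$$\operatorname{avg}(S-Q/2)^+\ge\tfrac12\|S-Q/2\|_1-\tfrac12P\eta\ge c\sqrt P/\log P.$$
The second term of (4) is then at least a fraction
$$\frac{c\sqrt P}{k\log P}\ge\frac{c\,k^{-4/5}}{\log^{3/2}k}$$
of $R_0$. Since $R_0\le R^{\rm rel}$, the theorem follows. ∎

## Appendix A. Load of the trains

### A. Proof of Lemma 2

Call $\xi_{m,b}$ the *central bit* of $j$ at level $m$ if $j\in K_{m,b}$. Its weight $w_{m,b}(j)$ equals $1$. We use the following observation twice. For an interval $J$, the event $X_j\in J$ restricts $\phi_j\bmod1$ to two arcs, each of length $|J\cap[\sigma j,\sigma(j+1)]|/(2\sigma)$.

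**The mean.** Let $\mu$ be the function $F$ before any bit is set. Conditional on the noncentral bits, $\phi_j\bmod1$ is uniform on $2^{m_*}$ equally spaced points. Hence $\mathbb P(X_j\in J)$ is within $2\cdot2^{-m_*}$ of $|J\cap[\sigma j,\sigma(j+1)]|/\sigma$.

The load of a slow or rigid train at $t$ is $\#\{j:X_j\in(t-\ell,t]\}$. The load of a fast train is $1-\#\{j:X_j\in(t,t+u]\}$. In each case the interval has length at most $\sigma$, so at most three indices $j$ matter. The expected load of a train is thus within $6\cdot2^{-m_*}$ of its density. There are at most $k\Gamma$ trains, so $|\mu(t)-D|\le1$.

**The effect of one bit.** Fix a stage and one of its bits $\beta$, at level $m$ of some train. All bits of that train at levels greater than $m$ are still unset. Condition on everything except the central bits of $j$ at those levels. Then $\phi_j$ is uniform on $2^{m_*-m}$ points with spacing $2^{-m_*}$. Since $2^{m_*}\ge\sigma$, every unit interval contains $X_j$ with probability at most
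$$\min\big\{1,\ 2^{m-m_*}(2^{m_*}/\sigma+2)\big\}\le\min\{1,\ 3\cdot2^m/\sigma\}\le6/h.$$
The same bound holds for the right endpoint of $I_j$, which is a translate of $X_j$ or of $X_{j+1}$.

For either value of $\xi_\beta$, let $f(t)=\mathbb P(t\in I_j)$. Since $|I_j|\le\ell$, we have $\|f\|_1\le\ell$ and $0\le f\le\min\{1,6\ell/h\}$. Moreover, $\nabla f$ is a difference of two probability vectors with entries at most $6/h$.

Let $\psi_{\beta,j}$ be the difference between the two versions of $f$. Flipping $\xi_\beta$ moves each endpoint by at most $2\sigma2^{-m}\le2h$. Therefore
$$\|\psi_{\beta,j}\|_1\le\min\{4h,2\ell\}\le4r,\qquad\|\psi_{\beta,j}\|_\infty\le\frac{6r}h,\qquad\|\nabla\psi_{\beta,j}\|_2^2\le\frac{96}h.$$
These bounds give $\|\psi_{\beta,j}\|_{(r)}^2\le120\,r/h$.

The bit affects at most $4N_m$ runs. Both $\psi_{\beta,j}$ and its gradient are supported in $[\sigma j,\sigma(j+4))$, so at most four of these supports overlap at any point. Also, $r/h\le\min\{1,2\ell2^m/\sigma\}$. By Cauchy–Schwarz, $\psi_\beta=\sum_j\psi_{\beta,j}$ satisfies
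$$\|\psi_\beta\|_{(r)}^2\le CV.\tag{5}$$

**Summing over stages.** Each run depends on at most one bit of a given stage. For rigid trains, this holds because the blocks are disjoint. For the other trains, the supports of $w_{m,b}$ and $w_{m,b+3}$ are at distance $3$, and $I_j$ depends only on $\phi_j$ and $\phi_{j+1}$. The stage therefore changes $F$ by exactly $\frac12\sum_\beta x_\beta\psi_\beta$.

For finitely supported $\psi$, telescoping and Cauchy–Schwarz give
$$\psi(t)^2\le2\|\psi\|_2\|\nabla\psi\|_2\le\|\psi\|_{(r)}^2.$$
Evaluation at $t$ is thus a linear functional of norm at most $1$. By Fact 1 and (5), conditional on the earlier stages, the change in $F(t)$ has moment generating function at most $e^{C\lambda^2V}$. There are $O(m_*^2)$ stages, and $F=L$ after the last one. Multiplying the conditional bounds proves the lemma. ∎

### B. Proof of Lemma 3

The selected options have total density at most $k-\Delta-1$. The train of a full group has density at most
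$$\frac1{\tau'}=\sum\frac{2^{-g}}{\tau'}\le\sum\frac1\tau,$$
where the sums are over the members. A group that is not full has $\tau'\in(B,2B]$, and there is at most one such group for each $\tau'$. These groups add density at most $1$. The total density is therefore at most $k-\Delta$.

For monotone payoffs, the definition of $N_m$ gives
$$N_m\min\{1,\ell2^m/\sigma\}\le1+\frac{4m_*\ell}\epsilon=1+\frac{32m_*B}\tau,$$
so $V=O(\Lambda B/P)$. There are at most $P$ pools. They are independent of each other and of the trains, and each has a load with range at most $1$.

By Hoeffding's lemma and Lemma 2, the number of plays in a round is at most $k-\Delta+1$ plus a subgaussian variable with variance proxy $O(P+\Lambda^3B/P)=O(P)$. For arbitrary payoffs, $V\le B$ and the always-play arms have constant load, so the same statement holds with proxy $O(\Lambda^2B)$.

In both cases $\log M=O(\Lambda)$. A union bound over the frame proves the lemma when $C_0$ is large enough. ∎

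## Appendix B. Payoff of the policy

### A. Proof of Lemma 4

We replace each mode of density $d$ and value $v$ by a mixture of options with density at most $d$ and value at least $(1-3/B)v$.

**Step 1: long cycles.** Replace always playing by the cycle $(1,B)$. Every play earns at least $p(-H)$, so this retains a fraction $B/(B+1)$ of the value.

Now consider a cycle with $\ell\ge2$ and $\tau>B+1$. Replace it by $(u,1)$, followed by $\lceil(\ell-1)/B\rceil$ cycles $(1,\ell')$ with $\ell'\le B$ that together contain the other $\ell-1$ plays. No play has a lower state than before, and the duration grows by at most $2\tau/B$.

Thus, at the cost of a factor $1-2/B$, we may assume that each cycle has $\ell=1$ or $\tau\le B+1$.

**Step 2: shortened runs.** It remains to treat cycles with $\ell\ge2$ and $P<\tau\le B+1$. In time $\tau-\epsilon$, the corresponding fast option makes $\ell-\epsilon$ plays and has value $q-\epsilon\bar p$.

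We recover the missing $\epsilon$ plays from the option for the cycle $(1,\ell)$, which is short or fast and has the same $\bar p$. By monotonicity, $q(1,\ell)\ge\ell\bar p$, so in either case this option has value at least $\bar p$ per play. Its mean run length is at least $3\ell/4$, so it uses between $1$ and $1+2/\ell$ rounds per play.

The mixture therefore makes $\ell$ plays, of value at least $q$, in time between $\tau$ and $\tau+2\epsilon/\ell=\tau(1+1/(4B))$. Combining the two steps proves the lemma. ∎

### B. Proof of Lemma 5

**Short options.** A frame contains at least $M/\tau-2$ complete cycles, each earning at least $q$. The payoff per frame is at least $(M-2B)v$.

**Fast options.** Let $J=\lfloor M/\sigma\rfloor-2$. Runs $1,\dots,J$ and the rests before them lie in the frame. Run $j$ has $\ell_j=\lceil X_{j+1}\rceil-\lceil X_j\rceil-u\in[1,\ell]$ plays. Telescoping gives
$$\sum_{j=1}^J\ell_j\ge J(\ell-\epsilon)-\sigma-1.$$

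Since $p(-1)\ge p(-2)\ge\cdots$, run $j$ earns at least $p(u)+(\ell_j-1)\bar p$. Using $\bar p\le p(u)\le q-\epsilon\bar p=\sigma v$, the payoff per frame is at least
$$J(q-\epsilon\bar p)-(\sigma+1)\bar p\ge(J-\sigma-1)\sigma v\ge(M-CB^2)v.$$

**Slow options.** The train makes at least $M/\sigma-2$ plays per frame. They are at least $\tau'$ rounds apart, and the idle rounds preserve this separation across frames. By (2), the plays of one member are at least $\tau$ rounds apart, so each play after its first earns at least $q$.

We have $2^g\sigma\le(1+2/B)\tau$. Over any number of complete frames, the member therefore earns at least $(1-C/B)Mv$ per frame, less a one-time loss of at most $2q\le2(H+1)v$.

In all three cases, a frame and its idle rounds take $M+2B$ rounds, where $M=B^3$. Discarding the last incomplete frame gives the claim for monotone payoffs.

**Rigid trains.** Let $J=\lfloor M/\tau\rfloor-2$, and take $j\in\{1,\dots,J\}$ not divisible by $B$. Runs $j-1$ and $j$ lie in the frame and in the same block, so $X_j=X_{j-1}+\tau$. All runs have equal length and their starting times are nondecreasing, so no other run enters the gap between these two. Run $j$ therefore follows exactly $u$ idle rounds and earns $q$.

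The runs counted in this way are disjoint. Since $M/\tau\ge B$, there are at least $(1-4/B)M/\tau$ of them. All other payoffs are nonnegative. Finally, an always-play arm earns its value in every round after the first $H$. ∎

## Appendix C. Detailed lower-bound proofs

### A. Proof of Lemma 6

Fix a heavy arm. For a cycle $(a,b)$ of its schedule, put $\delta=\rho(a+b)-q(a,b)$.

If $a\ge u$, then $q(a,b)=u+\min\{b,u\}-1$, and
$$\delta=\rho(a-u)+\rho(b-u)^++\frac{(u-b)^+}\tau.$$
If $a<u$, then $q(a,b)=\min\{b,u\}$. Since $\rho\ge3/4$,
$$\delta=\rho a+\rho(b-u)^+-\frac{\min\{b,u\}}\tau\ge\frac14+\rho(b-u)^+.$$
In both cases, $\delta\ge(|a-u|+|b-u|)/(4\tau)$.

The integral of $|\theta'-1/\tau|$ over the cycle is exactly $(|a-u|+|b-u|)/\tau$. Summing over cycles proves the first claim. The integral of $x-1/2$ over the cycle is $(b-a)/2$, and $\tau/2\le P$, which proves the second. ∎

### B. Proof of Lemma 7

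**Step 1: removing the harmonics.** Choose a real, even Schwartz function $\kappa_0$ whose Fourier transform equals $1$ on $[1/2,1]$ and vanishes at $0$ and on $[3/2,\infty)$. Put $\kappa(s)=\kappa_0(s/P)/P$. Since
$$\operatorname{sq}(\theta)=\frac12+\frac2\pi\sum_{m\ge1\text{ odd}}\frac{\sin2\pi m\theta}m$$
and $P/\tau_i\in[1/2,1]$, we have
$$\int\kappa(s)\operatorname{sq}(\theta-s/\tau_i)\,ds=\frac2\pi\sin2\pi\theta.$$

Let $r\ge P$ and $|s|\le r$. The numbers $\theta_i(t-s)$ and $\theta_i(t)-s/\tau_i$ differ by at most
$$A(t)=\int_{t-r}^{t+r}|\theta_i'-1/\tau_i|,$$
whose average over $t$ is $2r\eta_i$. Their images under $\operatorname{sq}$ can differ only if $\theta_i(t)-s/\tau_i$ is within $A(t)$ of $\frac12\mathbb Z$. The set of such $s\in[-r,r]$ has measure at most $16rA(t)$.

Apply this with $r=2^jP$ for $j\ge0$, using $|\kappa(s)|\le C8^{-j}/P$ on the corresponding dyadic range of $s$. Summing over $j$ gives
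$$\big\|\kappa*x_i-\tfrac2\pi\sin2\pi\theta_i\big\|_1\le CP\eta_i.$$
Convolution with $\kappa$ annihilates constants and has norm at most $C$ on $L^1$. With $G=\sum_i\sin2\pi\theta_i$, we obtain
$$\|S-Q/2\|_1\ge c\|G\|_1-CP\eta.\tag{6}$$

**Step 2: separating the spectra.** Put $Z_i(t)=e(\theta_i(t)-t/\tau_i)$. This function is $T$-periodic and has modulus $1$, and
$$G(t)=\operatorname{Im}\sum_iZ_i(t)e(t/\tau_i).$$
For every $s$,
$$\|Z_i(\cdot+s)-Z_i\|_2^2\le2\|Z_i(\cdot+s)-Z_i\|_1\le4\pi|s|\eta_i.\tag{7}$$

When $|\omega|\ge r>0$, the average of $|e(\omega s)-1|^2$ over $s\in[0,1/r]$ is at least $1$. Averaging (7) over this interval and applying Parseval's identity yields
$$\sum_{|\omega|\ge r}|\widehat Z_i(\omega)|^2\le2\pi\eta_i/r.\tag{8}$$

Let $r_j=2^j\gamma/4$. Write $Z_i=\sum_{j\ge0}Z_i^j$, where $Z_i^0$ contains the frequencies $|\omega|\le r_0$ and $Z_i^j$ contains those with $r_{j-1}<|\omega|\le r_j$.

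The frequencies $1/\tau_i$ are $\gamma$-separated. Hence the functions $Z_i^0(t)e(t/\tau_i)$ have disjoint spectra. For each $j\ge1$, a given frequency occurs in at most $\min\{Q,2^j\}$ of the functions $Z_i^j(t)e(t/\tau_i)$. By Cauchy–Schwarz and (8),
$$\Big\|\sum_iZ_i^j(t)e(t/\tau_i)\Big\|_2^2\le CP^2\eta\,\min\{1,Q2^{-j}\}.$$

Let $G^0(t)=\operatorname{Im}\sum_iZ_i^0(t)e(t/\tau_i)$. Summing the norms over $j\ge1$ gives
$$\|G-G^0\|_1\le CP\sqrt\eta\,\log P.\tag{9}$$

**Step 3: freezing the coefficients.** Define
$$\Phi_s(t)=\operatorname{Im}\sum_iZ_i^0(t)\,e\big((t+s)/\tau_i\big).$$
For fixed $s$, disjointness of the spectra and (7) imply
$$\|G^0(\cdot+s)-\Phi_s\|_2^2\le\sum_i\|Z_i^0(\cdot+s)-Z_i^0\|_2^2\le4\pi|s|\eta.$$
Averaging over $s\sim\nu$, we get
$$\|G^0\|_1\ge\int\|\Phi_s\|_1\,d\nu(s)-CP\sqrt\eta.\tag{10}$$

For fixed $t$, apply (3) with $z_i=Z_i^0(t)e(t/\tau_i)$. Since $|Z_i|=1$, the triangle inequality and (8) give
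$$\operatorname{avg}\Big(\sum_i|Z_i^0|^2\Big)^{1/2}\ge\sqrt Q-\Big(\sum_i\|Z_i-Z_i^0\|_2^2\Big)^{1/2}\ge\sqrt Q-CP\sqrt\eta.$$
The integral in (10) is therefore at least $c(\sqrt Q-CP\sqrt\eta)/\log P$.

Combining this with (6), (9), and (10), and using $Q\ge P/5$, we conclude that
$$\|S-Q/2\|_1\ge\frac{c\sqrt P}{\log P}-CP\sqrt\eta\,\log P-CP\eta.$$
If $\eta\le c_1/(P\log^4P)$ with $c_1$ small enough, the last two terms sum to at most half of the first. ∎

## Appendix D. Proof of Corollary 1

We plan optimistically in epochs, as in [4]. Identify the states beyond $\pm H$ with $\pm H$. Put
$$K=k(H+k^3),\qquad\iota=\log(4nHkT),\qquad T_0=\Big\lceil\sqrt{KT/(nH)}\Big\rceil.$$

At the start of each epoch of length $T_0$, let $N_i(s)$ and $\hat p_i(s)$ be the number and the mean of the rewards observed for $(i,s)$. Define
$$U_i(s)=\min_{s'\ge s}\ \min\Big\{1,\ \hat p_i(s')+\sqrt{\iota/N_i(s')}\Big\},$$
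where the inner minimum is $1$ if $N_i(s')=0$. The functions $U_i$ are monotone. We run Algorithm 2 with them for the duration of the epoch.

By Hoeffding's inequality and the monotonicity of $p_i$, with probability at least $1-1/(kT)$ we have, in every epoch,
$$p_i(s)\le U_i(s)\le p_i(s)+2\sqrt{\iota/N_i(s)}.$$
The complementary event costs at most $1$ in expectation.

On the good event, the LP value for $U$ is at least $R^{\rm rel}$. By Theorem 1, the total $U$-payoff is at least
$$(1-Ck^{-4/5}\log k)\,TR^{\rm rel}-CK(T/T_0+1).$$

It remains to sum $U-p$ over the plays. A pair $(i,s)$ is played at most $2T_0$ times in epochs that start with $N_i(s)<T_0$. In later epochs, its count at most doubles. There are $2nH$ pairs and at most $kT$ plays, so by Cauchy–Schwarz the sum is at most $4nHT_0+C\sqrt{\iota nHkT}$.

The total additive loss is therefore
$$O\big(\sqrt{nHKT}+\sqrt{\iota nHkT}+K+nH\big).$$
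It is also at most $kT$. Both $\min\{kT,K\}$ and $\min\{kT,nH\}$ are at most $\sqrt{nHKT}$, so the last two terms can be absorbed. ∎
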